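# A Complexity Classification for Monotone Combinations of Parity and Mean Payoff Objectives with Unary Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anand, Fijalkow, Goubault-Larrecq, Leroux and Ohlmann solve disjunctions of parity and mean payoff objectives by running a separating automaton for mean payoff and restarting it whenever it rejects. We show that an automaton of this kind can replace every mean payoff objective (infimum limit, non-strict threshold) in any Boolean combination with parity objectives, without changing the winner, provided the mean payoff objectives occur positively. We then determine the complexity of every fixed such combination for weights in unary. Solving the games either reduces in polynomial time to solving parity games, or is complete for one of NP, coNP, $\Delta_2^p$, $\Pi_2^p$ and PSPACE. All six cases occur, and the truth table of the combination tells which one applies. Finally, we give a combination in the tractable case that becomes undecidable when just one of its mean payoff objectives uses the supremum limit.

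## 1 Introduction

Separating automata [BC18] explain the quasipolynomial algorithm for parity games [CJKLS17] by a change of objective. On games of a given size, the parity objective can be exchanged for a simpler one, recognised by a small automaton, and the winner stays the same. For mean payoff objectives a bounded counter plays this role [FGO20].

Anand, Fijalkow, Goubault-Larrecq, Leroux and Ohlmann [AFGLO21] proposed to use these automata as building blocks for combinations of objectives. They treated the disjunction of a parity and a mean payoff objective, and disjunctions of mean payoff objectives. They also pointed out two limits. A disjunction of two parity objectives is already NP-hard [CHP07], and their construction for disjunctions of mean payoff objectives does not extend to the supremum limit. Moreover, their method needs positional strategies for Eve, whereas in a general combination both players may need infinite memory.

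The purpose of this paper is to find out which combinations can be solved efficiently, and what the others cost. We consider all Boolean combinations of parity and mean payoff objectives in which the latter occur positively. As in [AFGLO21], a mean payoff objective asks that the infimum limit of the averages be non-negative.

We first prove a substitution theorem: each mean payoff objective can be replaced by the requirement that a certain bounded counter is restarted only finitely often. The counter does not depend on the combination.

Our main result is a complete classification of fixed combinations with unary weights. Fixing the truth values of the mean payoff objectives leaves a Boolean function of the parity objectives. If each function obtained in this way depends on at most one variable, the games reduce in polynomial time to parity games. Otherwise they are complete for NP, coNP, $\Delta_2^p$, $\Pi_2^p$ or PSPACE, according to a simple criterion. Thus the obstacle noted in [AFGLO21], two parity objectives that matter at the same time, is the only obstacle to such a reduction.

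Section 2 fixes the notation, Section 3 proves the substitution theorem, and Section 4 proves the classification. Section 5 shows that a single supremum limit can make a tractable combination undecidable. Related work is discussed in Subsections 3.3 and 4.3 and at the end of Section 5.

## 2 Preliminaries

We write $[i,j]$ for an interval of integers, and $[k]$ for $[1,k]$.

### 2.1 Games

**Arenas.** An arena is a finite directed graph without sinks, possibly with parallel edges, whose vertices are divided between Eve and Adam. It has $n$ vertices and a set $E$ of $m$ edges. Each edge $e$ carries priorities $p_1(e),\dots,p_a(e)\in[0,d]$ and a vector of integer weights $w(e)\in[-N,N]^k$, where $N\ge1$. After renumbering priorities we may assume $d\le 2m$. A finite path $u$ has length $|u|$ and total weight $w(u)$. A play is an infinite path, and $\pi_{\le t}$ is the prefix of length $t$ of the play $\pi$.

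**Objectives.** An objective is a set of plays. Eve wins it from a vertex if she has a strategy all of whose plays belong to it. Adam wins it if he has a strategy none of whose plays does. All our objectives are prefix independent and Borel, so the games are determined.

The objective $\mathtt{Parity}_i$ asks that the largest value of $p_i$ seen infinitely often be even. Its complement is again a parity objective. The objective $\mathtt{MeanPayoff}_j$ asks that $\mathrm{mp}_j(\pi)\ge0$, where
$$\mathrm{mp}_j(\pi)=\liminf_t w_j(\pi_{\le t})/t .$$
In a game with one mean payoff objective, both players have positional strategies that win from their whole winning regions [EM79]. All cycles reachable under Eve's strategy are non-negative, and all cycles reachable under Adam's are negative.

**Traps.** A *subarena* is a possibly empty set $H$ of edges such that the target of each edge of $H$ is the source of an edge of $H$. Its set of sources is $V(H)$. A subarena $D\subseteq H$ is a *trap for player $P$ in $H$* if it contains every edge of $H$ that leaves a vertex of $P$ in $V(D)$. For $X\subseteq H$, let $H\setminus_P X$ be the largest trap for $P$ in $H$ that is disjoint from $X$. We use the following standard facts about attractors [Zie98].

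* A trap for $P$ in a trap for $P$ is a trap for $P$. If the opponent of $P$ wins inside a trap for $P$, then the opponent also wins from there in $H$.
* If $P$ wins everywhere in $H$, then $P$ wins everywhere inside each trap for $P$.
* The edges between vertices winning for $P$ form a trap for the opponent, inside which $P$ wins everywhere.
* Let $H'=H\setminus_P X$. From outside $V(H')$, player $P$ can force an edge of $X$ within $|V(H)\setminus V(H')|$ moves. An edge of $H\setminus H'$ with source in $V(H')$ is a move of the opponent, and it lies in $X$ or leads outside $V(H')$.
* If $D$ is a trap for the opponent of $P$, then $V(D)$ and $V(H\setminus_P D)$ are disjoint.

Given a strategy of $P$ in $H'=H\setminus_PX$, we say that $P$ *pursues $X$* by following this strategy while the play stays in $H'$, and forcing an edge of $X$ otherwise. Either the play follows the given strategy forever, or it follows it for a while and then ends with at most $n$ further moves, the last of which is in $X$.

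### 2.2 Combinations

A *combination* is a family $f=(f_J)_{J\subseteq[k]}$ of Boolean functions $f_J:\{0,1\}^a\to\{0,1\}$ such that $f_J\le f_K$ whenever $J\subseteq K$. We call the $f_J$ the *residuals* of $f$.

For a play $\pi$, let $b(\pi)\in\{0,1\}^a$ list the truth values of the parity objectives. Eve's objective is $f_J(b(\pi))=1$, where $J$ is the set of mean payoff objectives that $\pi$ satisfies. Combinations are thus exactly the Boolean formulas in which no mean payoff objective is negated.

For a non-empty subarena $H$, let $b(H)$ record for each $i$ whether the largest value of $p_i$ on $H$ is even. If $H$ is the set of edges that $\pi$ takes infinitely often, then $b(\pi)=b(H)$.

## 3 Replacing mean payoff objectives by counters

Assume $k\ge1$, and set
$$\Delta=(knN)^k,\qquad \delta=\frac1{2kn\Delta},\qquad c(\eta)=\frac{72kn^2N^4}{\eta^2},\qquad \gamma=3nN+2c(\delta/2),\qquad B=nm\gamma .$$
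The *$j$-drop* of a path is the supremum of $-w_j(u)-\delta|u|$ over its finite factors $u$, including the empty one. The drop of a concatenation is at most the sum of the drops. Let $\mathtt{Bounded}_j$ be the set of plays having a suffix of $j$-drop at most $B$.

**Theorem 1.** *Consider an arena with $n$ vertices, $m$ edges and weights in $[-N,N]^k$, and any combination. Replacing each $\mathtt{MeanPayoff}_j$ by $\mathtt{Bounded}_j$ does not change Eve's winning region.*

The new objectives are recognised by small automata. The *$j$-th counter* has as states the multiples of $\delta$ between $0$ and $B$. There are $(2kmN)^{O(k)}$ of them. On reading an edge $e$, it moves from $q$ to $\max(0,q-w_j(e)-\delta)$, unless this value exceeds $B$, in which case it *restarts* from $0$. This is the usual separating automaton for mean payoff, applied to shifted weights and restarted as in [AFGLO21].

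**Lemma 2.** *A play satisfies $\mathtt{Bounded}_j$ if and only if the $j$-th counter restarts finitely often on it.*

*Proof.* A factor $u$ with $w_j(u)+\delta|u|<-B$ causes a restart, whatever the state in which it is entered. Conversely, after a restart the state is the maximum of $-w_j(u)-\delta|u|$ over the suffixes $u$ of the path read since then. So such a factor occurs between any two restarts. ∎

### 3.1 Conjunctions of mean payoff objectives

A subarena $H$ is *$J$-balanced* if, for every rational vector $\lambda\ge0$ supported on $J$, Eve wins the mean payoff game with weights $\lambda\cdot w$ from every vertex of $H$.

**Lemma 3.**

1. *If $H$ is not $J$-balanced, then this is witnessed by an integer vector $\lambda\in[0,\Delta]^k$. Moreover, from some vertex Adam can ensure that $\mathrm{mp}_j(\pi)\le-2\delta$ for some $j\in J$.*
2. *If $H$ is $J$-balanced and $0<\eta\le1$ is rational, then from every vertex Eve has a strategy $\sigma_\eta$ such that $w_j(u)\ge-\eta|u|-c(\eta)$ for all $j\in J$ and all factors $u$ of its plays.*

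*Proof.* (1) For some $\lambda$, Adam has a positional strategy from some vertex under which every reachable simple cycle $C$ has $\lambda\cdot w(C)<0$. Hence the polyhedron of vectors $\mu\ge0$ supported on $J$ with $\mu\cdot w(C)\le-1$ for all these cycles is non-empty. It contains no line, so it has a vertex.

The coefficients of the system are integers of absolute value at most $nN$. By Cramer's rule, a positive integer multiple $\lambda'$ of that vertex is an integer vector with entries at most $k!\,(nN)^k\le\Delta$. It still satisfies $\lambda'\cdot w(C)\le-1$.

A finite path decomposes into simple cycles and fewer than $n$ further edges. So every play of Adam's strategy satisfies
$$\sum_j\lambda'_j\,\mathrm{mp}_j(\pi)\le\limsup_t\frac{\lambda'\cdot w(\pi_{\le t})}t\le-\frac1n .$$
Since $\sum_j\lambda'_j\le k\Delta$, some $j\in J$ has $\mathrm{mp}_j(\pi)\le-1/(kn\Delta)=-2\delta$.

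(2) We keep only the coordinates in $J$. Put $\hat w(u)=(w_j(u)+\eta|u|)_{j\in J}$, $L=\lceil2nN/\eta\rceil$ and $A=2NL\sqrt k$. Then $A\ge 2$, and $\|\hat w(u)\|_2\le A$ whenever $|u|\le L$.

Eve plays in blocks of $L$ moves and maintains a vector $z\ge0$, initially $0$. During a block $u$ she follows a positional winning strategy for the weights $z\cdot w$. She then replaces $z$ by $z'=\max(0,z-\hat w(u))$, taken coordinatewise.

All cycles in the block are non-negative for $z\cdot w$, so $z\cdot w(u)\ge-nN\|z\|_1$. Therefore $z\cdot\hat w(u)\ge(\eta L-nN)\|z\|_1\ge\|z\|_2$, and
$$\|z'\|_2^2\le\|z-\hat w(u)\|_2^2\le\|z\|_2^2-2\|z\|_2+A^2 .$$
If $\|z\|_2\ge A^2/2$, the norm does not increase. Otherwise $\|z'\|_2\le A^2/2+A\le A^2$. Hence $\|z\|_2\le A^2$ at all times.

Since $z'\ge z-\hat w(u)$ and $z\ge 0$, any sequence of consecutive blocks has $\hat w_j\ge-A^2$. An arbitrary factor contains at most two incomplete blocks in addition, so it has $\hat w_j\ge-A^2-2A\ge-2A^2$. Finally $L\le3nN/\eta$ gives $2A^2\le c(\eta)$. ∎

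### 3.2 Cores and peelings

We compare three ways of deciding which mean payoff objectives count as satisfied:
$$S^{\rm mp}(\pi)=\{j:\mathrm{mp}_j(\pi)\ge0\},\qquad S^{\rm bd}(\pi)=\{j:\pi\in\mathtt{Bounded}_j\},\qquad S^{\rm rel}(\pi)=\{j:\mathrm{mp}_j(\pi)>-2\delta\}.$$
The relaxed set $S^{\rm rel}(\pi)$ contains the other two, because $\mathtt{Bounded}_j$ implies $\mathrm{mp}_j\ge-\delta$. For $*\in\{{\rm mp},{\rm bd},{\rm rel}\}$ and $J\subseteq[k]$, let
$$\Omega^*_J=\{\pi: J\subseteq S^*(\pi)\text{ and }f_{S^*(\pi)}(b(\pi))=1\}.$$
One may think of $J$ as the set of mean payoff objectives to which Eve has committed. We have $\Omega^{\rm mp}_J\cup\Omega^{\rm bd}_J\subseteq\Omega^{\rm rel}_J$, and $\Omega^*_K\subseteq\Omega^*_J$ for $J\subseteq K$.

The next two notions are defined together, by induction on the number of edges.

**Definition.** A non-empty subarena $D$ is a *$K$-core* if

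* $f_K(b(D))=1$,
* $D$ is $K$-balanced, and
* for every $e\in D$, the subarena $D\setminus_{\rm Eve}\{e\}$ has a complete $K$-peeling.

A *$J$-peeling* of $H$ is a sequence $H=H_0,H_1,\dots,H_\ell$ with $H_{i+1}=H_i\setminus_{\rm Eve}D_i$, where $D_i$ is a trap for Adam in $H_i$ and is a $K$-core for some $K\supseteq J$. Its *remainder* is $H_\ell$. It is *complete* if the remainder is empty, and *maximal* if it cannot be extended.

We show that Adam wins even the relaxed objective on the remainder of a maximal peeling, and that Eve wins both other objectives outside the remainder.

**Lemma 4.** *Suppose that no trap for Adam in $H$ is a $K$-core with $K\supseteq J$. Then Adam wins $\Omega^{\rm rel}_J$ from every vertex of $H$.*

*Proof.* We use induction on $|H|$, for all $J$ at once. The empty case is trivial. If $X\subseteq H$ is non-empty, then $H\setminus_{\rm Adam}X$ inherits the hypothesis and has fewer edges. So Adam wins $\Omega^{\rm rel}_J$ everywhere inside it.

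Let $\mathcal K$ be the family of sets $K\supseteq J$ with $f_K(b(H))=1$. We claim that for each $K\in\mathcal K$, Adam wins $\Omega^{\rm rel}_K$ from every vertex of $H$.

First, he wins it from some vertex. Indeed $H$ is not a $K$-core, which leaves two possibilities.

* $H$ is not $K$-balanced. Then Lemma 3(1) applies.
* For some $e$, a maximal $K$-peeling of $H\setminus_{\rm Eve}\{e\}$ has a non-empty remainder. This remainder is a trap for Eve in $H$, and Adam wins $\Omega^{\rm rel}_K$ inside it by induction.

Now let $X$ be the set of edges of $H$ leading to a vertex from which Adam wins $\Omega^{\rm rel}_K$. It is non-empty by prefix independence. Adam pursues $X$, using his winning strategy in $H\setminus_{\rm Adam}X$. He wins $\Omega^{\rm rel}_K$ whether or not $X$ is reached, which proves the claim.

Adam's strategy for $\Omega^{\rm rel}_J$ proceeds in rounds. In round $r$ he performs the following tasks, one after another.

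* For each $e\in H$, he pursues $\{e\}$ using his winning strategy in $H\setminus_{\rm Adam}\{e\}$.
* For each $K\in\mathcal K$, he follows the strategy given by the claim. He stops when, after at least one move, some $j\in K$ has average weight below $-2\delta+1/r$ over the whole history.

Let $\pi$ be a resulting play. If a task of the first kind never ends, then $\pi\notin\Omega^{\rm rel}_J$. If the task for $K$ never ends, then $K\subseteq S^{\rm rel}(\pi)$ and $\pi\notin\Omega^{\rm rel}_K$. Hence $f_{S^{\rm rel}(\pi)}(b(\pi))=0$, and again $\pi\notin\Omega^{\rm rel}_J$.

If all tasks end, then $b(\pi)=b(H)$, and every $K\in\mathcal K$ contains some $j$ with $\mathrm{mp}_j(\pi)\le-2\delta$. So $S^{\rm rel}(\pi)\notin\mathcal K$, which says that $\pi\notin\Omega^{\rm rel}_J$. ∎

**Lemma 5.** *Let $H_0,\dots,H_\ell$ be a $J$-peeling of $H$. From the vertices of $V(H)\setminus V(H_\ell)$, Eve has the following two strategies in $H$.*

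1. *A strategy winning $\Omega^{\rm mp}_J$ with this property: for each $\eta>0$ there is a constant $C$ such that $w_j(u)\ge-\eta|u|-C$ for all $j\in J$ and all prefixes $u$ of its plays.*
2. *A strategy winning $\Omega^{\rm bd}_J$ whose plays have $j$-drop at most $|V(H)|\,|H|\,\gamma$ for all $j\in J$.*

*Proof.* We use induction on $|H|$. We first construct strategies inside a $K$-core $D\subseteq H$, and then assemble them.

For $e\in D$, the induction hypothesis gives strategies of both kinds everywhere in $D\setminus_{\rm Eve}\{e\}$, with $K$ in place of $J$. Let $\tau_e$ pursue $\{e\}$ using the strategy of the kind under consideration. It either ends by taking $e$ or produces a winning play. Let $e_1,e_2,\dots$ list each edge of $D$ infinitely often, and let $\sigma_\eta$ be given by Lemma 3(2).

*Inside a core, first kind.* Each $\tau_e$ has the property in (1), since pursuing adds at most $n$ moves. Let $C_r$ be the constant for $\tau_{e_r}$ and $\eta=1/r$. In round $r$, Eve plays $\sigma_{1/r}$ for a fixed number
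$$L_r\ge r\,\bigl(c(1/r)+C_r+c(1/(r+1))\bigr)$$
of moves, and then plays $\tau_{e_r}$.

Fix $\eta>0$ and $j\in K$, and follow the quantity $w_j(u)+\eta|u|$ along the prefixes $u$ of a play. During a round $r\ge2/\eta$, it never falls more than $c(1/r)$ below its value at the start of the round. If that round ends, it has risen by at least $c(1/(r+1))$. Each of the finitely many earlier rounds lowers it by a bounded amount. So it has a lower bound independent of the play, which is the property in (1). In particular $K\subseteq S^{\rm mp}(\pi)$.

If all rounds end, then $b(\pi)=b(D)$ and $f_K(b(D))=1$, so $\pi\in\Omega^{\rm mp}_K$. Otherwise some $\tau_e$ runs forever, and the same conclusion holds.

*Inside a core, second kind.* Put $\rho=|V(D)|(|D|-1)\gamma+nN$ and $c=c(\delta/2)$. For $j\in K$, every path following $\tau_e$ has $j$-drop at most $\rho$. In round $r$, Eve plays $\sigma_{\delta/2}$ for $\lceil2(\rho+c)/\delta\rceil$ moves, which we call a recovery, and then plays $\tau_{e_r}$.

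Measure paths by $w_j(u)+\delta|u|$. A factor of a recovery has measure at least $-c$, and a complete recovery has measure at least $\rho$. So a complete recovery followed by any prefix of the next pursuit has non-negative measure. After deleting such pieces from a factor of the play, what remains is at most two parts of recoveries and one part of a pursuit.

Hence the $j$-drop is at most $\rho+2c$, which is at most $B$. It follows that $K\subseteq S^{\rm bd}(\pi)$, and then $\pi\in\Omega^{\rm bd}_K$ as for the first kind.

*Assembling the cores.* Say that a vertex has level $i$ if it lies in $V(H_i)\setminus V(H_{i+1})$. From a vertex of level $i$, Eve forces an edge of $D_i$ within $H_i$, and then follows her strategy for the core $D_i$.

Adam can interrupt this only by taking an edge outside $H_i$. Such an edge lies in $H_h\setminus H_{h+1}$ for some $h<i$, and its source is in $V(H_{h+1})$. It therefore leads to a vertex of level $h$, where Eve starts afresh.

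A play thus has at most one segment for each level. The segment consists of at most $n$ forcing moves, a path following the strategy for $D_i$, and at most one interrupting move. The last segment is infinite and winning. The property in (1) is preserved by concatenating boundedly many segments, which proves (1).

For (2), the segment of level $i$ has $j$-drop at most
$$|V(D_i)|(|D_i|-1)\gamma+nN+2c+2nN\le|V(D_i)|\,|D_i|\,\gamma .$$
The sets $V(D_i)$ are disjoint, so these bounds sum to at most $|V(H)|\,|H|\,\gamma$. ∎

*Proof of Theorem 1.* Take a maximal $\emptyset$-peeling of the whole arena. By Lemma 5, Eve wins both $\Omega^{\rm mp}_\emptyset$ and $\Omega^{\rm bd}_\emptyset$ outside the remainder. The remainder is a trap for Eve, inside which Adam wins $\Omega^{\rm rel}_\emptyset$ by Lemma 4. So he wins both objectives there. ∎

### 3.3 The complexity of solving arbitrary combinations

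**Corollary 6.** *Solving games whose objective is a combination is in PSPACE, even when the combination is part of the input, given as a formula, and the weights are in binary.*

*Proof.* By Lemmas 4 and 5, the remainder of any maximal $J$-peeling consists of the vertices from which Adam wins $\Omega^{\rm mp}_J$. So peelings can be computed greedily, by enumerating all candidates $(D,K)$ for the next core.

To test that $D$ is $K$-balanced, enumerate the integer vectors of Lemma 3(1), which have polynomial bit size, and solve the resulting mean payoff games. The last condition on cores calls the same procedure on subarenas with fewer edges. The recursion has depth at most $m$. ∎

Shifting the weights slightly and bounding the energy is how Chatterjee and Doyen [CD12] treat one parity and one mean payoff objective. Window objectives [CDRR15] are another $\omega$-regular approximation of mean payoff. The point of Theorem 1 is that one explicit approximation is exact for all combinations at once.

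Lemma 3 is a quantitative form of the hyperplane technique of Chatterjee and Velner [CV13], and its strategy follows Blackwell [Bla56]. Peelings adapt the recursion of Zielonka [Zie98] and its versions for mean payoff parity games [CHJ05, DJL18]. Positive combinations of mean payoff objectives alone were known to be decidable, as recalled in [Vel15]. Bruyère, Hautem and Raskin [BHR16] studied Boolean combinations of $\omega$-regular quantitative objectives and proposed adding mean payoff to them.

## 4 Fixed combinations

We now fix the combination $f$, and hence $a$ and $k$. The number of priorities remains unbounded.

A *literal* is a variable or its negation. We reserve the words *conjunction* and *disjunction* for conjunctions and disjunctions of at least two literals on distinct variables. A Boolean function is *mixed* if it is not a constant, a literal, a conjunction or a disjunction.

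**Theorem 7.** *Fix a combination $f$. The complexity of deciding whether Eve wins from a given vertex, with weights in unary, is given by the first row that applies.*

| | Condition on the residuals | Complexity |
|---|---|---|
| 1 | some residual is mixed | PSPACE-complete |
| 2 | $f_J$ is a conjunction and $f_K$ is a disjunction for some $J\subseteq K$ | $\Pi_2^p$-complete |
| 3 | some residual is a conjunction and some residual is a disjunction | $\Delta_2^p$-complete |
| 4 | some residual is a disjunction | NP-complete |
| 5 | some residual is a conjunction | coNP-complete |
| 6 | all residuals are constants or literals | reduces in polynomial time to parity games |

*The lower bounds hold under many-one reductions, with weights in $\{-1,0\}$.*

Every row occurs. Writing $P_i$ and $M_j$ for the parity and mean payoff objectives, here are examples.

1. $P_1\Leftrightarrow P_2$, and $(P_1\vee P_2)\wedge P_3$.
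2. At least two of $P_1,P_2,M_1$ hold.
3. $(M_1\wedge P_1\wedge P_2)\vee(M_2\wedge(P_1\vee P_2))\vee(M_1\wedge M_2)$.
4. $(M_1\wedge P_1)\vee(M_2\wedge P_2)$.
5. $P_1\wedge P_2\wedge M_1$.
6. Every combination with one parity objective, and also $(M_1\wedge P_1)\vee(M_2\wedge P_2)\vee(M_1\wedge M_2)$.

The reason why no higher level of the polynomial hierarchy appears is a counting observation. A conjunction is true on at most a quarter of its inputs, a literal on half, and a disjunction on at least three quarters. Since residuals increase with $J$, we have:

$(\star)$ *If $f_J$ is a literal, a disjunction or the constant $1$, then no $f_K$ with $K\supseteq J$ is a conjunction.*

### 4.1 Upper bounds

Row 1 follows from Corollary 6. For the other rows, apply Theorem 1 and take the product of the arena with the $k$ counters. This takes polynomial time, because $k$ is fixed and $N$ is in unary. We work in the product throughout this subsection.

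Let $R_j$ be the set of edges on which the $j$-th counter restarts. Let $S(\pi)$ be the set of $j$ such that $\pi$ takes $R_j$ finitely often, and put
$$\Omega_J=\{\pi:J\subseteq S(\pi)\text{ and }f_{S(\pi)}(b(\pi))=1\}.$$
By Lemma 2, the game to solve is $\Omega_\emptyset$. We regard constants and literals as parity objectives with priorities in $[0,d+1]$.

**Lemma 8 (row 6).** *If all residuals are constants or literals, then $\Omega_\emptyset$ is recognised by a deterministic parity automaton constructible in polynomial time.*

*Proof.* For $I\subseteq[k]$, let $q_I$ be a priority function for the residual $f_{[k]\setminus I}$. The automaton has one component for each $I$. This component stores the indices $j\in I$ for which $R_j$ has been seen, and the largest value $q$ of $q_I$ seen. When all of $I$ has been collected, it emits $2(d+1)|I|+q$ and clears its memory. The component for $I=\emptyset$ emits at every step. The automaton outputs the largest number emitted.

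There are at most $(2^k(d+2))^{2^k}$ states. Let $I_\infty=[k]\setminus S(\pi)$. The components that emit infinitely often are exactly the subsets of $I_\infty$. So the largest output seen infinitely often is $2(d+1)|I_\infty|+\limsup q_{I_\infty}$. It is even exactly when $f_{S(\pi)}(b(\pi))=1$. ∎

**Lemma 9 (row 4).** *If no $f_K$ with $K\supseteq J$ is mixed or a conjunction, then deciding whether Eve wins $\Omega_J$ in a given subarena is in NP.*

*Proof.* By monotonicity, $\Omega_J$ is the union over $K\supseteq J$ of the objectives "$K\subseteq S(\pi)$ and $f_K(b(\pi))=1$". Each $f_K$ is a union of parity objectives. So $\Omega_J$ is a Rabin objective with polynomially many pairs, and Rabin games are in NP [EJ88]. ∎

For rows 2 and 5 we need certificates for Adam. Suppose that $f_J$ is a constant, a literal or a conjunction. Then "$J\subseteq S(\pi)$ and $f_J(b(\pi))=1$" is an intersection of parity objectives, since taking $R_j$ finitely often is one. Let $Q_J$ be the set of their priority functions. Then $\Omega_J$ is the union of this intersection and of the objectives $\Omega_{J\cup\{j\}}$ for $j\notin J$.

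Write $\mathrm{Adam}(H,J)$ for the statement that Adam wins $\Omega_J$ everywhere in the subarena $H$.

**Lemma 10.** *Let $f_J$ be a constant, a literal or a conjunction, and let $H\neq\emptyset$. Then $\mathrm{Adam}(H,J)$ holds if and only if there are a non-empty trap $D$ for Eve in $H$ and a function $q\in Q_J$ such that:*

1. *the maximum of $q$ on $D$ is odd, and $\mathrm{Adam}(D\setminus_{\rm Adam}X,J)$ holds, where $X$ is the set of edges of $D$ attaining this maximum;*
2. *$\mathrm{Adam}(D,J\cup\{j\})$ holds for every $j\notin J$;*
3. *$\mathrm{Adam}(H\setminus_{\rm Adam}D,J)$ holds.*

*Proof.* Assume the three conditions. Inside $D$, Adam cycles through the following tasks. He pursues $X$. Then, for each $j\notin J$, he plays to win $\Omega_{J\cup\{j\}}$ until an edge of $R_j$ is taken.

If the pursuit never ends, he wins $\Omega_J$. If the task for $j$ never ends, then $j\in S(\pi)$ and $\pi\notin\Omega_{J\cup\{j\}}$, so $\pi\notin\Omega_J$. If all tasks end, then $S(\pi)\subseteq J$ and the parity objective of $q$ fails, so again $\pi\notin\Omega_J$. He therefore wins in $D$. By condition 3, he wins everywhere in $H$ by pursuing $D$.

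Conversely, assume $\mathrm{Adam}(H,J)$. Choose a minimal non-empty trap $D$ for Eve in $H$ that satisfies $\mathrm{Adam}(D,J)$. Winning everywhere passes to traps for Adam and to smaller objectives. So it only remains to find $q\in Q_J$ with an odd maximum on $D$.

Suppose that every $q\in Q_J$ has an even maximum on $D$, attained on a set $X_q$. By minimality of $D$, Adam wins nowhere in $D\setminus_{\rm Eve}X_q$, so Eve wins $\Omega_J$ everywhere in it. Let Eve pursue the sets $X_q$ in turn. If some pursuit never ends, she wins. If they all end, every parity objective in $Q_J$ holds and she wins too. This contradicts $\mathrm{Adam}(D,J)$. ∎

**Lemma 11 (rows 2 and 5).** *Suppose that no $f_K$ with $K\supseteq J$ is mixed. Then deciding whether Eve wins $\Omega_J$ in a given subarena is in $\Pi_2^p$. If in addition none of these residuals is a disjunction, it is in coNP.*

*Proof.* Adam wins from $v$ if and only if $v$ lies in a trap $H$ for Eve satisfying $\mathrm{Adam}(H,J)$. A certificate consists of $H$ and the tree obtained by applying Lemma 10 recursively. The recursion stops at empty subarenas, and at statements $\mathrm{Adam}(H',K)$ where $f_K$ is a disjunction.

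The subarenas in conditions 1 and 3 are disjoint, and both avoid the non-empty set $X$. So a statement about $(H',K)$ leads to at most $|H'|$ applications of the lemma with the same set $K$. Each of them creates at most $k$ statements with a larger set. As $k$ is fixed, the tree has polynomial size. Each application can be checked in polynomial time.

If no residual above $J$ is a disjunction, this is the whole verification. Otherwise, by $(\star)$ and Lemma 9, the remaining leaves can be checked with an NP oracle. ∎

**Lemma 12 (row 3).** *If neither row 1 nor row 2 applies, the problem is in $\Delta_2^p$.*

*Proof.* Let $\mathcal J=\{J:f_J\ne0\}$, and take $J\in\mathcal J$. If $f_J$ is a conjunction, then no residual above it is a disjunction, since row 2 does not apply. Otherwise no residual above it is a conjunction, by $(\star)$. By Lemmas 9 and 11, Eve's winning region for $\Omega_J$ in any subarena can be computed with an NP oracle.

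Start with the whole arena $H$. While Eve wins some $\Omega_J$ with $J\in\mathcal J$ somewhere in $H$, replace $H$ by $H\setminus_{\rm Eve}X$, where $X$ consists of the edges of $H$ leading to that winning region. Throughout, $H$ is a trap for Eve, and every removed vertex or edge is winning for her in the original game. Indeed, when she follows a strategy winning in $H$, Adam can only escape along an edge removed earlier.

When the loop stops, Adam wins every $\Omega_J$ with $J\in\mathcal J$ everywhere in $H$. He cycles through $\mathcal J$, playing to win $\Omega_J$ until an edge of $\bigcup_{j\in J}R_j$ is taken. If one of these tasks never ends, then $J\subseteq S(\pi)$ and $\pi\notin\Omega_J$, so $\pi\notin\Omega_\emptyset$. If all of them end, then $S(\pi)\notin\mathcal J$, with the same conclusion. Thus $V(H)$ is Adam's winning region. ∎

### 4.2 Lower bounds

We return to the original mean payoff objectives. We can *select* the residual $f_J$ by giving every edge weight $0$ in the coordinates of $J$ and weight $-1$ in the others.

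**The formula game.** Consider a quantified Boolean formula with variables $x_s,\dots,x_1$, listed from outermost to innermost. Its matrix is a non-empty conjunction of non-empty clauses. At the initial vertex Adam chooses a clause. Eve then chooses an edge labelled by a literal of that clause, which leads back to the initial vertex.

The *top variable* of a play is the outermost variable whose literals are chosen infinitely often. Call the play *good* in either of two cases:

* the top variable is existential, and only one of its literals is chosen infinitely often;
* the top variable is universal, and both its literals are chosen infinitely often.

**Lemma 13.** *Eve can ensure a good play if the formula is true. Adam can prevent it if the formula is false.*

*Proof.* Suppose the formula is true. Eve stores values for the universal variables, and computes the existential ones using Skolem functions. She always chooses a true literal. If its variable is universal, she then flips that variable.

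Eventually no universal variable outside the top variable is flipped. If the top variable is existential, its value is then constant, so only one of its literals is chosen. If it is universal, its two literals alternate.

Suppose the formula is false. Adam stores values for the existential variables, and computes the universal ones so as to falsify the matrix. He always chooses a false clause. If Eve chooses a literal of an existential variable, he flips that variable. A universal top variable is then eventually constant, so only its false literal is chosen. The literals of an existential top variable alternate. ∎

**Encoding variables by priorities.** Consider triples $(u,v,z)$ of vectors in $\{0,1\}^a$ such that $z_i\in\{u_i,v_i\}$ for all $i$. For a Boolean function $g$, such a triple is *existential* if $g(u)=g(v)=1$ and $g(z)=0$. It is *universal* if $g(u)=g(v)=0$ and $g(z)=1$.

If $g$ has no existential triple, then $g^{-1}(1)$ is the product of its projections, so $g$ is a constant, a literal or a conjunction. Hence disjunctions and mixed functions have existential triples. Dually, conjunctions and mixed functions have universal triples.

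To *encode $x_h$ by $(u,v,z)$*, let $t_i\in\{4h+2,4h+3\}$ be even exactly when $z_i=1$. Edges labelled $x_h$ get $i$-th priority $t_i$ if $u_i=z_i$, and $t_i-1$ otherwise. Edges labelled $\neg x_h$ are treated in the same way, with $v$ in place of $u$. Unlabelled edges get priority $0$.

Suppose that $x_h$ is the top variable of $\pi$. Then $b(\pi)=u$ if only the literal $x_h$ recurs, $b(\pi)=v$ if only $\neg x_h$ recurs, and $b(\pi)=z$ if both do. So if each variable is encoded by a triple of $g$ matching its quantifier, then $g(b(\pi))=1$ exactly when $\pi$ is good.

**Rows 1, 4 and 5.** Selecting a mixed residual, we can encode any quantified formula. This gives PSPACE-hardness. Selecting a disjunction, we can encode any existential formula, which gives NP-hardness. If $f_J$ is a conjunction, then $\neg f_J$ is a disjunction. Taking the satisfiability game for $\neg f_J$ and exchanging the players gives coNP-hardness.

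**Row 2.** Let $J\subseteq K$, where $f_J$ is a conjunction and $f_K$ is a disjunction. We reduce from the truth of $\forall^*\exists^*$ formulas. Encode the universal variables by a universal triple of $f_J$, and the existential variables by an existential triple of $f_K$.

Redirect the edges labelled by literals of universal variables to a new vertex of Adam. This vertex has a self-loop and an edge to the initial vertex. The self-loop has priorities in $\{0,1\}$, chosen so that repeating it forever satisfies $f_J$. Its weights are those that select $f_J$. All other edges have the weights that select $f_K$. Every play therefore satisfies the mean payoff objectives in $J$.

Suppose the formula is true, and let Eve play as in Lemma 13. If Adam stays on the loop forever, or if the top variable is universal, then $f_J(b(\pi))=1$ and she wins by monotonicity. If the top variable is existential, the loop is taken finitely often. Then $S^{\rm mp}(\pi)=K$ and $f_K(b(\pi))=1$.

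Suppose the formula is false, and let Adam play as in Lemma 13. At each visit to the new vertex he loops until the averages in $K\setminus J$ are at most $-1/2$, and then leaves. If the top variable is universal, then $S^{\rm mp}(\pi)=J$ and $f_J(b(\pi))=0$. If it is existential, then $S^{\rm mp}(\pi)=K$ and $f_K(b(\pi))=0$. So he wins.

**Row 3.** Let $f_J$ be a conjunction and $f_K$ a disjunction. Given a CNF formula $\psi(x_1,\dots,x_s)$, define bits $\alpha_1,\dots,\alpha_s$ as follows: $\alpha_i=1$ if and only if $\psi\wedge x_i$ has a satisfying assignment extending $\alpha_1,\dots,\alpha_{i-1}$. When $\psi$ is satisfiable, this is its lexicographically largest satisfying assignment. Deciding whether $\alpha_s=1$ is $\Delta_2^p$-hard [Kre88].

We build vertices $T_i$ and $F_i$ such that Eve wins from $T_i$ exactly when $\alpha_i=1$, and from $F_i$ exactly when $\alpha_i=0$.

* $T_i$ is the initial vertex of a copy of the satisfiability game for $\psi\wedge x_i$, encoded for $f_K$ and with weights selecting $f_K$. For $j<i$, edges labelled $x_j$ are redirected to $T_j$, and edges labelled $\neg x_j$ to $F_j$.
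* $F_i$ is the initial vertex of a copy of the same game with the players exchanged, encoded for $\neg f_J$ and with weights selecting $f_J$. For $j<i$, edges labelled $x_j$ are redirected to $F_j$, and edges labelled $\neg x_j$ to $T_j$.

Every play eventually stays in one copy, and that copy determines the winner. By induction on $i$, a redirected edge wins for the player choosing literals exactly when its literal is true under $\alpha$. Now use the strategies of Lemma 13 with $x_1,\dots,x_{i-1}$ fixed to $\alpha_1,\dots,\alpha_{i-1}$. They show that the player choosing literals wins exactly when $\alpha_i=1$, as required.

This completes the proof of Theorem 7. ∎

### 4.3 The complexity of the tractable combinations

Parity games can be solved in quasipolynomial time [CJKLS17]. A recent preprint of Comin [Com26, Theorem 1], building on work of OpenAI, gives a polynomial time algorithm. With that result, the games in row 6 are in P, and unless $\mathrm P=\mathrm{NP}$ no other row is. The proof of Theorem 7 does not depend on it.

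Row 6 contains the mean payoff parity games of [CHJ05, DJL18], the two classes of [AFGLO21] for a fixed number of mean payoff objectives, and the conjunctions of fixed dimension of [CV13]. We do not improve the running times known for these particular classes. The row also contains one parity objective combined in any monotone way with a fixed number of mean payoff objectives, with no bound on the number of priorities. By comparison, the algorithm of [CJLS17] for the related multi-dimensional energy parity games is pseudo-polynomial when both the dimension and the number of priorities are fixed.

The cases $P_1\vee P_2$ and $P_1\wedge P_2$ of rows 4 and 5 are due to Chatterjee, Henzinger and Piterman [CHP07]. The formula game is a variant of the one used by Hunter and Dawar [HD05] for Muller games. Here it is encoded with a fixed number of parity objectives.

## 5 The supremum limit

Let $\overline{\mathtt{MeanPayoff}}_j$ ask that $\limsup_t w_j(\pi_{\le t})/t\ge0$.

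**Theorem 14.** *There is a constant $k$ for which solving games with the objective*
$$\mathtt{Parity}\ \vee\ \bigl(\mathtt{MeanPayoff}_1\wedge\dots\wedge\mathtt{MeanPayoff}_k\wedge\overline{\mathtt{MeanPayoff}}_{k+1}\bigr)$$
*is undecidable, even with three priorities.*

With an infimum limit in the last coordinate, this combination would be in row 6.

*Proof.* By [BC03], there is a fixed $s$ for which the following problem is undecidable. The input is a finite set $\mathcal M$ of rational stochastic $s\times s$ matrices, a rational distribution $\iota$, a set $F\subseteq[s]$ and a rational $\theta\in[0,1]$. The question is whether $\iota A_1\cdots A_h\mathbf 1_F>\theta$ for some $A_1,\dots,A_h\in\mathcal M$. Put $g=\theta\mathbf 1-\mathbf 1_F\in[-1,1]^s$. We construct a game that Eve wins if and only if $\iota A_1\cdots A_hg\ge0$ for all products.

*The arena.* The game is played in rounds. Edges carry *updates* to two row vectors $z^0,z^1\in\mathbb Q^s$, which are zero at the start of each round. These vectors serve only to describe the weights. A *test* is one of the $k=4s+2$ linear forms $\pm z^b_i$ and $z^bg$. A round goes as follows.

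1. Eve repeats a loop that adds $\iota$ to $z^0$, and exits when she wishes. The vector $z^0$ becomes *active* and $z^1$ *passive*.
2. Let $z^b$ be active. Adam chooses a matrix $A\in\mathcal M$, or one of the tests $\pm z^{1-b}_i$ and $z^bg$. If he chooses $A$, Eve gets $s$ loops. The $i$-th loop subtracts $1$ from $z^b_i$ and adds the $i$-th row of $A$ to $z^{1-b}$. When she exits, the two vectors exchange roles and step 2 is repeated.
3. If he chooses a test $\ell$, Eve repeats a *payment* loop for $\ell$, and exits when she wishes.
4. Adam repeats a *waiting* loop, and then starts a new round.

There is one weight $x_\ell$ for each test, and a last weight $y$, which uses the supremum limit. An edge of steps 1 and 2 with update $\mu$, possibly zero, has $y=-1$ and $x_\ell=1+\ell(\mu)\in[0,2]$ for every $\ell$. The payment loop for $\ell$ has $x_\ell=-1$ and $y=1$, and its other weights are $0$. All remaining edges have $y=-1$ and their other weights are $0$. Multiplying by a common denominator makes the weights integers.

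The edge starting a new round has priority $3$. The waiting loop and the choices of matrices have priority $2$. Other edges have priority $1$. Thus the parity objective holds exactly when Adam waits forever or chooses matrices forever within one round. A play that stays forever on loops of Eve is losing for her.

Write $x_\ell(t)$ and $y(t)$ for the totals at time $t$. Suppose that a round starts at time $t_0$ and that the choice of a test $\ell$ is completed at time $t_1$. Then
$$(y+x_\ell)(t_1)=(y+x_\ell)(t_0)+\ell(z), \tag{1}$$
and payment preserves $y+x_\ell$.

Let $T$ be the number of loops taken in step 1. Let $v_i$ and $r_i$ be the active and passive vectors after $i$ matrices, so that $v_0=T\iota$ and $r_0=0$. The numbers of loops taken for the $i$-th matrix form the vector $v_{i-1}-r_i$, and $v_i=r_{i-1}+(v_{i-1}-r_i)A_i$. Stochastic matrices do not increase the $1$-norm, so
$$\|v_h-T\iota A_1\cdots A_h\|_1\le2\sum_{i\le h}\|r_i\|_1. \tag{2}$$

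*Eve wins if all products are non-negative.* In the $p$-th round she takes $T=p(t_0+4s)$. For each matrix, she takes the $i$-th loop as often as she can while keeping $z^b_i\ge0$. She pays as long as she can while keeping the total $x_\ell\ge0$. All totals $x_\ell$ then stay non-negative. If there are finitely many rounds, the parity objective holds.

The entries of $z$ are non-negative and sum to $T$, and each $r_i$ has entries in $[0,1)$. So each matrix takes at least $T-2s\ge T/2$ moves, and a round with $h$ matrices has $h\le2t_1/T$. By (2), the chosen test has value at least $-1-2hs$. Payment ends with $x_\ell<1$, so (1) gives, at that moment,
$$y\ge-t_0-2-4st_1/T\ge-2t_1/p .$$
Hence $\limsup y(t)/t\ge0$ if there are infinitely many rounds.

*Adam wins if $\iota A_1\cdots A_hg=-\xi<0$.* Put $\varepsilon=\xi/(4(h+1)s)$. In each round he chooses $A_1,\dots,A_h$ in order. Let $\rho$ be the largest absolute value of an entry of the vectors $r_i$ so far. As soon as $\rho>\varepsilon T$, he chooses a test of value $-\rho$. If this never happens, he finishes with the test $z^bg$, whose value is at most $-\xi T/2$ by (2).

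In both cases $\ell(z)\le-\kappa(T+\rho)$ for a constant $\kappa>0$. Also by (2), we have $t_1-t_0=O(T+\rho+1)$, where the implied constant depends only on $h$ and $s$. So there are constants $0<\alpha\le1/2$ and $\beta$, the same for all rounds, such that
$$\ell(z)\le-\alpha(t_1-t_0)+\beta .$$

When Adam reaches the waiting loop at time $t'$, he waits so that the next round starts at a time $t_0\ge8t'$. Then $y(t_0)\le2t'-t_0$ and $x_\ell(t_0)\le2t'$. So both $y(t_0)$ and every $(y+x_\ell)(t_0)$ are at most $-t_0/2$.

During steps 1 and 2 of that round, $y(t)\le-t/2$. At time $t_1$, equation (1) gives $y+x_\ell\le-\alpha t_1+\beta$, and we also have $x_\ell\le2t_1$. Therefore
$$y(t)+(1+\alpha/3)\,x_\ell(t)+\alpha t/3\le\beta$$
holds at $t=t_1$. Payment leaves the left side unchanged, and the other edges of the round decrease it. So the inequality holds until the round ends.

Consequently, if every $x_\ell$ has a non-negative infimum limit average, then $\limsup y(t)/t\le-\alpha/3$. The parity objective also fails, so Adam wins. ∎

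Velner [Vel15] proved that Boolean combinations of mean payoff objectives are undecidable, using several supremum limits and no parity objective. The use of long loops to erase the past, and of challenges to enforce a simulation, comes from his proof. The payment step is what allows one supremum limit to serve all the challenges. Without the parity disjunct, the games of Theorem 14 are in coNP [VCDHRR15].

## Conclusions

The restarted counter of [AFGLO21] is not tied to disjunctions or to positional strategies. With shifted weights and a larger bound, it replaces mean payoff objectives in every monotone combination with parity objectives. For fixed combinations and unary weights, this leads to exactly six cases, and hardness always comes from two parity objectives that matter simultaneously.

For binary weights, the lower bounds of Theorem 7 and the upper bound of Corollary 6 still hold, so row 1 is unchanged. We have not classified the other rows in that setting, and we have not treated strict thresholds. Theorem 14 shows that a classification allowing both kinds of limit must include undecidable cases. It would be interesting to know which combinations these are.
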